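# The Gomory-Chvátal Closure of Polytopes over a Real Number Field Has Polynomial Facet Complexity Exactly in Degrees One and Two

Claude

*Autonomous unpublished manuscript*

The Gomory-Chvátal closure of a nonrational polytope is known to be a rational polytope. We determine how complicated this polytope can be when the data lie in a fixed real number field of degree $k$ and the dimension $n$ varies. If $k\le2$, the closure has polynomial facet complexity, and it equals the closure of a rational polytope that can be computed in polynomial time. For every field of degree $k\ge3$, there are simplices of polynomial encoding length whose closures have $2^{\Omega(n^2)}$ facets that each require a coefficient with $2^{\Omega(n)}$ bits. For inputs of polynomial length, both lower bounds are optimal up to the constants in the exponents.

*Key words:* Gomory-Chvátal closure; nonrational polytopes; facet complexity; Diophantine approximation

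*MSC subject classification:* Primary: 90C10; secondary: 11H06, 11J68

## 1. Introduction.

If $c$ is an integral vector and $cx\le\delta$ holds on a polytope $P$, then all integer points of $P$ satisfy $cx\le\lfloor\delta\rfloor$. These inequalities go back to Gomory [9] and Chvátal [5], and together they define the Gomory-Chvátal (GC) closure $P'$. Schrijver [14] proved that $P'$ is a rational polytope when $P$ is rational, and he asked about nonrational polytopes. Dunkel and Schulz [8] showed that the conclusion holds for every polytope. Independently, Dadush, Dey, and Vielma [7] proved it for every compact convex set. Braun and Pokutta [4] gave a short proof, and Zhu [16] extended the result to sums of a compact convex set and a rational polyhedral cone.

For rational polytopes, much more than finiteness is known. The inequalities of $P'$ have polynomial encoding length, even in varying dimension, as one sees from Schrijver's proof. In fixed dimension, Bockmayr and Eisenbrand [3] showed that $P'$ has a description of polynomial size that can be computed in polynomial time. The papers [4, 7, 8, 16] give no such bounds for nonrational data.

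We show that the quantitative theory extends to quadratic fields and, in varying dimension, to no other nonrational number field. Fix a real number field of degree $k$. Let $P\subseteq\mathbb R^n$ be a nonempty polytope given by $m$ inequalities over this field with $\varphi$-bit coefficients, in the sense of §2. We prove the following upper bounds for descriptions of $P'$, with constants depending on the field.

| | $k\le2$ | $k\ge3$ |
|---|---|---|
| Bits per coefficient | $O(n^7\varphi)$ | $2^{O(n)}\varphi$ |
| Number of inequalities | $n^{O(n)}(m\varphi)^n$ | $2^{O(n^2)}(m\varphi)^n$ |

For every field of degree at least three, both bounds in the last column are attained, up to the constants in the exponents, by simplices with $\varphi=O(n\log n)$. They are also attained inside the 0/1 cube. For $k\le2$, rounding the data to polynomially many bits gives a rational polytope with exactly the same closure. For $k\ge3$, every such rational polytope may need exponentially many bits. The upper bounds come from an estimate that holds for arbitrary real data and contains the theorem of Dunkel and Schulz.

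Several ingredients have precedents. Surrounding a direction by integral normal vectors is central to [4, 7, 8], and Zhu [16] works with the cone generated by all cuts. Our recursion on flat directions is in the spirit of Lenstra [12]. Lemma 5.1 is related to the bounds of Khachiyan and Porkolab [11] for integer points in convex semialgebraic sets, but we need a sharper estimate because we iterate it. The counting argument follows [3]. Bárány, Howe, and Lovász [1] used number fields to construct integer hulls with many vertices. A division between quadratic and other irrationals also occurs in extensions of Presburger arithmetic (see Hieronymi, Nguyen, and Pak [10]).

We fix notation in §2 and outline the argument in §3. The tools are collected in §4. The proofs, which lead to the main result in Theorem 5.3, occupy §5.

## 2. Basics and notations.

We write $[t]=\{1,\dots,t\}$ and denote scalar products by juxtaposition. Norms are Euclidean unless indicated, and logarithms are binary. For a linear subspace $L$, let $B_L(r)=\{u\in L\mid\|u\|\le r\}$.

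Throughout, $n\ge2$, $d=n+1$, and
$$P=\{x\in\mathbb R^n\mid a_ix\le b_i\text{ for }i\in[m]\}$$
is nonempty and bounded. Put $c_P=\max\{cx\mid x\in P\}$. For $z=(c,\delta)\in\mathbb R^d$, let
$$f(z)=c_P-\delta.$$
The function $f$ is sublinear. A *cut* of $P$ is a vector $z\in\mathbb Z^d$ with $f(z)<1$, which we identify with the inequality $cx\le\delta$. Thus $P'$ is the set of points satisfying all cuts. The zero vector is a cut.

Let $e$ be the last unit vector of $\mathbb R^d$. Let $G$ be the matrix with columns $e,(a_1,b_1),\dots,(a_m,b_m)$, indexed by $0,\dots,m$. It has rank $d$, and $f(G\lambda)\le-\lambda_0$ for $\lambda\ge0$. By linear programming duality, an integral vector $z$ is a cut if and only if
$$z+e=G\lambda\quad\text{for some }\lambda\ge0\text{ with }\lambda_0>0. \tag{1}$$

Choose $\theta\in\mathbb R^k$, with entries linearly independent over $\mathbb Q$, such that every minor of $G$ has the form $q\theta$ with $q\in\mathbb Z^k$. We count $1$ as the minor of order zero. Such a $\theta$ exists for arbitrary real data, because the minors generate a free abelian group of finite rank. The *height* of $q\theta$ is $\|q\|_\infty$.

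Fix an integer $H\ge d$ that bounds $\|\theta\|_1$, the heights of all minors of $G$, and $\|(x,-1)\|$ for all $x\in P$. In particular, $|f(z)|\le H\|z\|$. Fix also a nondecreasing function $\mu:\mathbb Z_{>0}\to\mathbb Z_{>0}$ with $\mu(t)\ge t$ such that
$$1/\mu(t)\le|q\theta|\le Ht\qquad\text{whenever }q\in\mathbb Z^k,\ 0<\|q\|_\infty\le t. \tag{2}$$
The upper bound is automatic, and the lower bound imposes finitely many conditions for each $t$. We set
$$\omega=d^3,\qquad A=2^d\omega H\le H^{3d},\qquad \Gamma=H^{7d^4},\qquad D=\mu(\Gamma)\ge\Gamma,$$
and
$$\sigma(t)=\mu(D^{11}t),\qquad N_j=D^3\sigma^{2j}(1),\qquad N=\sigma^{2d+1}(1), \tag{3}$$
where $\sigma^j$ is the $j$-fold iterate of $\sigma$. The sequence $N_j$ is increasing, and $N\ge D^8N_d$.

When we work over a real number field $F$ of degree $k$, we fix an algebraic integer $\alpha$ with $F=\mathbb Q(\alpha)$ and take $\theta=(1,\alpha,\dots,\alpha^{k-1})$. After clearing denominators, the data lie in $\mathbb Z[\alpha]$. They have *$\varphi$-bit coefficients*, where $\varphi\ge1$ is an integer, if all entries have height at most $2^\varphi$. We say that closures over $F$ have *polynomial facet complexity* if $P'$ can always be described by integral inequalities whose coefficients have a number of bits polynomial in $n$ and $\varphi$.

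## 3. General proof idea.

The proof has four steps.

1. Show that every cut of norm greater than $N_d$ is a nonnegative combination of shorter cuts.
2. Replace $P$ by a rational polytope with the same closure, and count the inequalities of that closure.
3. Construct simplices with complicated closures over every field of degree at least three.
4. Evaluate $N$ over a number field and compare the bounds.

**Step 1: Long cuts are redundant.** Given a long cut $z$ and a short cut $z'$, we look for integer points in a tube in the direction $z-z'$. All of them are cuts shorter than $z$. Either their cone contains $z-z'$, or we find a short integral vector $y$ for which $yz$ is small. In the second case, we replace $z'$ by a short cut that agrees with $z$ on $y$ and on all vectors found earlier. This happens at most $d$ times, and each replacement costs two applications of $\mu$.

**Step 2: A rational substitute.** For a cut of bounded norm, (2) bounds $1-f(z)$ away from zero. All necessary cuts therefore survive a small enlargement of $P$.

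**Step 3: The lower bound.** We design a simplex for which the lexicographic minima of a system of strict inequalities are facet normals of the closure. The system alternates between two tasks. With integers of size $q$, it produces a positive number at most $q^{-2}$. It then asks for a multiple of $\alpha$ that is this close to an integer, which requires integers of size at least $q^{3/2}$. Repetition gives doubly exponential growth.

**Step 4: The main result.** Over a field of degree $k$, we may take $\mu(t)=Ct^{\max\{1,k-1\}}$. For $k\le2$, this function is linear, so iterating it produces only polynomially many bits.

## 4. Preliminaries.

We use the flatness theorem in the following form (see Barvinok [2, Chapter VII], where the constant is smaller).

**Theorem 4.1.** *Let $L\ne\{0\}$ be a rational subspace of $\mathbb R^d$. Let $E\subseteq L$ be compact and convex, with nonempty interior relative to $L$. If $E\cap\mathbb Z^d=\varnothing$, there is a nonzero $y\in L$ such that $yu\in\mathbb Z$ for all $u\in L\cap\mathbb Z^d$ and*
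$$\max_{u\in E}yu-\min_{u\in E}yu\le\omega.$$

The left-hand side is the *width* of $E$ along $y$. Since a basis of $L\cap\mathbb Z^d$ extends to a basis of $\mathbb Z^d$, such a vector $y$ is the orthogonal projection onto $L$ of an integral vector.

**Theorem 4.2 (Cook, Hartmann, Kannan, and McDiarmid [6]).** *The integer hull of a polyhedron in $\mathbb R^d$ defined by $r$ rational inequalities, each of encoding length at most $\psi$, has at most $2r^d(6d^2\psi)^{d-1}$ vertices.*

Next come three classical facts on Diophantine approximation.

**Theorem 4.3.** *Let $\alpha$ be a real algebraic integer of degree $k$, and let $\theta=(1,\alpha,\dots,\alpha^{k-1})$.*

(i) (Liouville) *There is an integer $C\ge1$ with $|w\theta|\ge C^{-1}\|w\|_\infty^{1-k}$ for all nonzero $w\in\mathbb Z^k$.*

(ii) (Dirichlet) *If $k\ge2$, then for every integer $X\ge1$ there is a $w\in\mathbb Z^k$ with $|w_2|,\dots,|w_k|\le X$ and $0<w\theta\le X^{1-k}$.*

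(iii) (Roth [13]) *If $k\ge2$, there is a $\gamma_0>0$ with $|p-\alpha q|\ge\gamma_0q^{-4/3}$ for all integers $p$ and $q\ge1$.*

The remaining two lemmas adapt standard estimates for linear programs (see Schrijver [15]) to real data.

**Lemma 4.1.** *Let $X$ be an integral matrix with $d$ columns and entries of absolute value at most $R$, where $R\ge1$. Then every minor of $XG$ has height at most $(H^3R)^d$.*

*Proof.* Minors of order greater than $d$ vanish. By the Cauchy-Binet formula, any other minor is a sum of at most $2^d$ products of a minor of $X$ and a minor of $G$. Its height is at most $2^dd!R^dH\le(H^3R)^d$. □

**Lemma 4.2.** *Let $X$ be an integral $r\times d$ matrix of rank $r\ge0$ with entries of absolute value at most $H^{6d^3}$. Let $t$ be a positive integer, let $\gamma\in\mathbb Z^r$ satisfy $\|\gamma\|_1\le t$, and put*
$$\mathcal S=\{\lambda\ge0\mid XG\lambda=\gamma\},\qquad \mathcal S_0=\{\lambda\ge0\mid XG\lambda=0\}.$$

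(i) *The cone $G\mathcal S_0$ is generated by finitely many vectors whose entries are, up to sign, minors of matrices $\bar XG$, where $\bar X$ is $X$ with a unit row appended.*

(ii) *Every element of $\mathcal S$ is the sum of an element of $\mathcal S_0$ and some $\lambda\in\mathcal S$ with $\|\lambda\|_1\le D^3t$.*

(iii) *If $\lambda_0>0$ for some $\lambda\in\mathcal S$, then there is a $\lambda\in\mathcal S$ with $\lambda_0\ge1/(D^2\mu(Dt))$ and $\|\lambda\|_1\le D^3t$.*

*The vectors $\lambda$ obtained in* (ii) *and* (iii) *satisfy $\|G\lambda\|\le D^4t$.*

*Proof.* The matrix $XG$ has rank $r$. By Lemma 4.1, its minors have height at most $\Gamma$, so the nonzero ones have absolute value in $[1/D,HD]$.

An extreme ray of $\mathcal S_0$ is supported within a set of $r+1$ columns of rank $r$. It therefore has a generator $\lambda$ whose entries on these columns are the signed minors of order $r$. By Laplace expansion, each entry of $G\lambda$ is a minor as described in (i). This proves (i).

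A vertex of $\mathcal S$ has at most $d$ nonzero entries. By Cramer's rule, each is a number of height at most $\Gamma t$ divided by a nonzero minor of $XG$. Hence it lies in the interval
$$\big[\,1/(D^2\mu(Dt)),\ HD^2t\,\big].$$
The nonzero entries of the ray generators lie in the same interval. A vertex, or a vertex plus one ray generator, thus has $1$-norm at most $(2d+1)HD^2t\le D^3t$.

Since $\mathcal S$ is the convex hull of its vertices plus $\mathcal S_0$, (ii) follows. Under the hypothesis of (iii), some vertex or some ray generator has a positive entry in position $0$. We take that vertex, or any vertex plus that generator. The final assertion holds because the columns of $G$ have norm at most $\sqrt d\,H^2\le D$. □

## 5. The main proof.

Steps 1 and 2 apply to arbitrary real data. Number fields enter in Steps 3 and 4.

### 5.1. Step 1.

We first show that a small system of equations that is satisfied by some cut is also satisfied by a short cut.

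**Lemma 5.1.** *Let $Y$ be an integral matrix with linearly independent rows of norm at most $A$. Let $z$ be a cut with $\|Yz\|_\infty\le s$, where $s$ is a positive integer. Then there is a cut $z'$ with*
$$Yz'=Yz\qquad\text{and}\qquad\|z'\|\le D^3\mu\big(D^3\mu(D^7s)\big).$$

*Proof.* By Lemmas 4.1 and 4.2(i), the cone $\{G\lambda\mid\lambda\ge0,\ YG\lambda=0\}$ has a finite generating set $\mathcal R$ whose members have entries of height at most $(H^3A)^d\le W:=H^{5d^2}$. Write each $\rho\in\mathcal R$ as
$$\rho=\sum_{l=1}^k\theta_l\rho^l,\qquad\rho^l\in\mathbb Z^d,\quad\|\rho^l\|_\infty\le W.$$
Note that $\|\rho\|\le\sqrt d\,HW\le D$.

Let $L$ be the span of all the vectors $\rho^l$. Since $Y\rho=0$ and the $\theta_l$ are rationally independent, $Y\rho^l=0$ for every $l$. Therefore
$$\mathcal R\subseteq L\subseteq\ker Y.$$
By Cramer's rule, $L=\ker Z$ for an integral matrix $Z$ with independent rows and entries of absolute value at most $d!W^d\le H^{6d^3}$.

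We have $\|Y(z+e)\|_1\le d(s+A)\le Ds$. By (1) and Lemma 4.2(ii), there is a vector $u$ with $z+e\in u+L$ and $\|u\|\le D^5s$. Consequently,
$$\|Z(z+e)\|_1=\|Zu\|_1\le d^2H^{6d^3}D^5s\le D^6s.$$
Apply Lemma 4.2(iii) with $X=Z$ and $\gamma=Z(z+e)$, and let $v=G\lambda-e$ for the resulting $\lambda$. Then
$$v\in z+L,\qquad\|v\|\le2D^{10}s,\qquad f(v)\le1-\eta,\qquad\text{where }\eta=\frac1{D^2\mu(D^7s)}.$$

Put $T=D\mu(D/\eta)$ and
$$E=v+T\operatorname{conv}(\{0\}\cup\mathcal R)+B_L\big(\eta/(2H)\big)\subseteq z+L.$$
Since $f\le0$ on $\mathcal R$, we have $f\le1-\eta/2$ on $E$.

We claim that $E$ contains an integer point. If $L=\{0\}$, then $E=\{z\}$. Otherwise, suppose the claim fails, and let $y$ be given by Theorem 4.1 for $E-z$. The ball in the definition of $E$ forces $\|y\|\le\omega H/\eta$. The numbers $y\rho^l$ are therefore integers of absolute value at most $\omega H\sqrt d\,W/\eta\le D/\eta$. They do not all vanish, because the $\rho^l$ span $L$. By (2), some $\rho\in\mathcal R$ satisfies $|y\rho|\ge1/\mu(D/\eta)$. The width of $E$ along $y$ is then at least $T|y\rho|\ge D>\omega$, a contradiction.

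An integer point $z'\in E$ is a cut with $Yz'=Yz$. Since $\mu(D/\eta)\ge D^{10}s$,
$$\|z'\|\le2D^{10}s+TD+1\le D^3\mu(D/\eta).$$
This is the asserted bound. □

The next lemma either decomposes a cut or finds a further small equation that it satisfies.

**Lemma 5.2.** *Let $0\le j<d$, and let $y_1,\dots,y_j\in\mathbb Z^d$ be linearly independent with $\|y_i\|\le2^i\omega H$. Let $z$ and $z'$ be cuts with $y_iz=y_iz'$ for $i\in[j]$ and $\|z'\|\le S<\|z\|$, where $S\ge1$. Then at least one of the following holds.*

(a) *The cut $z$ is a nonnegative combination of cuts of smaller norm.*

(b) *There is an integral vector $y_{j+1}\notin\operatorname{span}(y_1,\dots,y_j)$ with $\|y_{j+1}\|\le2^{j+1}\omega H$ and $|y_{j+1}z|\le3AS$.*

*Proof.* Let $V$ be the orthogonal complement of $y_1,\dots,y_j$. Put $w=z-z'\in V$ and $\tau=1/(8HS)$, and consider the tube
$$E=\{sw\mid\tau\le s\le2\tau\}+B_V\big(1/(2H)\big).$$
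Every point $sw+u$ of $E$ satisfies
$$f(sw+u)\le sf(z)+sf(-z')+f(u)<2\tau+2\tau HS+\tfrac12\le1$$
and
$$\|sw+u\|\le4\tau\|z\|+\tfrac12<\|z\|.$$
Thus the finitely many integer points of $E$ are cuts shorter than $z$. If their cone contains $w$, then $z=z'+w$ gives (a).

Otherwise, Farkas' lemma gives a unit vector $x\in V$ with $xw>0$ and $xa\le0$ for all $a\in E\cap\mathbb Z^d$. Consider the smaller tube
$$E_1=\{sw\mid\tau\le s\le2\tau\}+\frac{x}{4H}+B_V\big(1/(4H)\big)\subseteq E.$$
All its points have a positive scalar product with $x$, so none of them is integral. Theorem 4.1 gives a nonzero $y\in V$, the projection of an integral vector, with
$$\tau|yw|+\frac{\|y\|}{2H}\le\omega.$$
Hence $\|y\|\le2\omega H$ and $|yw|\le8\omega HS\le2AS$.

Subtracting integral multiples of the $y_i$ from an integral preimage of $y$, we obtain an integral vector $y_{j+1}=y+\sum_{i\le j}\nu_iy_i$ with $|\nu_i|\le1/2$. It lies outside the span of $y_1,\dots,y_j$, and
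$$\|y_{j+1}\|\le(2^j+1)\omega H\le2^{j+1}\omega H\le A.$$
Finally, $|y_{j+1}z|\le|yw|+|y_{j+1}z'|\le3AS$. This is (b). □

**Corollary 5.1.** *The closure $P'$ is defined by the cuts of norm at most $N_d$.*

*Proof.* Suppose that a cut $z$ with $\|z\|>N_d$ is not a nonnegative combination of shorter cuts. We construct vectors $y_1,\dots,y_d$ and cuts $z_0,\dots,z_d$ such that $\|z_j\|\le N_j$ and $y_iz_j=y_iz$ for $i\le j$.

Start with $z_0=0$. Given $z_j$ with $j<d$, Lemma 5.2 with $S=N_j$ provides $y_{j+1}$. At this point, $|y_iz|\le3AN_j\le DN_j$ for all $i\le j+1$. Lemma 5.1 provides $z_{j+1}$ with
$$\|z_{j+1}\|\le D^3\mu\big(D^3\mu(D^8N_j)\big)=D^3\mu\big(D^3\sigma^{2j+1}(1)\big)\le N_{j+1}.$$
Since $y_1,\dots,y_d$ are linearly independent, $z_d=z$. This contradicts $\|z\|>N_d$.

Induction on the integer $\|z\|^2$ now shows that every cut is a nonnegative combination of cuts of norm at most $N_d$. □

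### 5.2. Step 2.

For each $i\in[m]$, choose $\tilde a_i\in\mathbb Z^n$ and $\tilde b_i\in\mathbb Z$ with
$$\|\tilde a_i-N^2a_i\|_\infty\le1,\qquad nH\le\tilde b_i-N^2b_i\le nH+2,$$
and define
$$Q=\{x\in[-H,H]^n\mid\tilde a_ix\le\tilde b_i\text{ for }i\in[m]\}. \tag{4}$$
This system has $m+2n\le3m$ inequalities, and its entries have absolute value at most $N^3$.

**Theorem 5.1.** *Let $P$ be a nonempty polytope with arbitrary real data, and let $N$ and $Q$ be given by* (3) *and* (4).

(i) *The closure $P'$ is defined by cuts of norm at most $N$.*

(ii) *We have $P\subseteq Q$ and $P'=Q'$.*

(iii) *The closure $P'$ can be described by at most $n^{O(n)}(m\log N)^n$ inequalities, where the implied constant is absolute.*

*Proof.* Part (i) follows from Corollary 5.1.

For (ii), note that $|(\tilde a_i-N^2a_i)x|\le nH$ on $[-H,H]^n$. Hence $P\subseteq Q$, which gives $P'\subseteq Q'$. Moreover, every $x\in Q$ satisfies
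$$a_ix\le b_i+(2nH+2)/N^2\le b_i+D/N^2.$$
Let $z=(c,\delta)$ be a cut of $P$ with $\|z\|\le N_d$. Apply Lemma 4.2(iii) to the identity matrix, with $\gamma=z+e$ and $t=DN_d$. Since $\mu(D^2N_d)\le N$, we obtain $\lambda\ge0$ with
$$G\lambda=z+e,\qquad\lambda_0\ge\frac1{D^2N},\qquad\|\lambda\|_1\le D^4N_d\le\frac N{D^4}.$$
For every $x\in Q$, it follows that
$$cx=\sum_{i=1}^m\lambda_ia_ix\le\delta+1-\lambda_0+\frac1{D^3N}<\delta+1.$$
Thus $z$ is a cut of $Q$, and Corollary 5.1 gives $Q'\subseteq P'$.

For (iii), consider a set $J$ of $n$ inequalities of (4) with linearly independent normals. Let $C_J$ be the cone of these normals, $\Delta_J$ the absolute value of their determinant, and $v_J$ the point where all $n$ inequalities are tight. Put
$$R_J=\{(c,\delta)\in\mathbb R^d\mid c\in C_J,\ cv_J-\delta\le1-1/\Delta_J\}.$$
Every integer point of $R_J$ is a cut of $Q$, because $c_Q\le cv_J$ for $c\in C_J$. Conversely, a cut $(c,\delta)$ of $Q$ lies in $R_J$ for an optimal basis $J$ of $\max\{cx\mid x\in Q\}$, because $\Delta_Jv_J$ is integral.

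The set $R_J$ is a translated simplicial cone defined by $d$ inequalities of encoding length $O(d^2\log N)$. By Theorem 4.2, its integer hull has at most $n^{O(n)}(\log N)^n$ vertices. Its recession cone consists of inequalities valid for $Q$. Every cut of $Q$ is therefore implied by these vertices, taken over all $J$, together with the inequalities of (4), which are themselves cuts of $Q$. There are at most $(3m)^n$ choices of $J$, and (iii) follows from (ii). □

### 5.3. Step 3.

To find facets of a closure, we examine the cuts through the origin. For a polytope $P$ containing $0$, let
$$T(P)=\operatorname{cone}\{c\in\mathbb Z^n\mid c_P<1\}.$$

**Lemma 5.3.** *If $T(P)$ is pointed, then $P'$ is full-dimensional, and $cx\le0$ defines a facet of $P'$ whenever $c$ spans an extreme ray of $T(P)$.*

*Proof.* Every cut $(c,\delta)$ has $\delta\ge0$, so $0\in P'$. Take a finite description of $P'$ by cuts. The normal cone of $P'$ at $0$ is generated by the normals of the cuts in this description with $\delta=0$, so it is contained in $T(P)$. It also contains $T(P)$, since $cx\le0$ is valid for $P'$ for every $c\in T(P)$. Thus $T(P)$ is the normal cone, and the claims follow by polarity. □

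For the rest of this subsection, fix $F=\mathbb Q(\alpha)$ of degree $k\ge3$ and a positive integer $\Lambda$ with $\gamma_0\Lambda^2\ge3$. Call $(q,w)\in\mathbb Z\times\mathbb Z^k$ *admissible* if the $k$ linear forms
$$k\Lambda q+w_2,\quad\dots,\quad k\Lambda q+w_k,\quad k\Lambda q-(w_2+\dots+w_k) \tag{5}$$
are positive. Their sum is $k^2\Lambda q$, so admissibility implies $q\ge1$. It also implies $|w_l|\le k^2\Lambda q$ for $l\ge2$. For $q\ge1$, we may therefore define
$$g(q)=\min\{w\theta\mid(q,w)\text{ is admissible and }w\theta>0\}.$$
Let $w(q)$ be the minimizer.

**Lemma 5.4.** *We have $g(q)\le(\Lambda q)^{1-k}$. Furthermore, there is an integer $M\ge2$ with the following property. For each integer $a\ge0$, let $r_a$ be the least positive integer minimizing $g(q)+M^{-ak}q$. Then $r_a\le2M^a$ and $r_0<r_1<r_2<\cdots$.*

*Proof.* Theorem 4.3(ii) with $X=\Lambda q$ gives an admissible pair and proves the first assertion. In particular, $0<w(q)\theta\le1$, so the first entry of $w(q)$ is also $O(q)$ in absolute value. By Theorem 4.3(i), $g(q)\ge\gamma_1q^{1-k}$ for a constant $\gamma_1>0$.

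Let $X$ be a positive integer, and let $r$ minimize $g(q)+X^{-k}q$. Comparison with $q=X$ gives
$$\gamma_1r^{1-k}+X^{-k}r\le2X^{1-k}.$$
Hence $\gamma_2X\le r\le2X$, where $\gamma_2=(\gamma_1/2)^{1/(k-1)}$. Any integer $M\ge2$ with $M>2/\gamma_2$ has the required property. □

We now define the simplices. Let $t\ge2$ and $I=[2t]\setminus\{t\}$. Let $\xi$ be the vector of variables
$$q_j\in\mathbb R\ \ (j\in[2t]),\qquad p_i\in\mathbb R\ \ (i\in[t]),\qquad w^j\in\mathbb R^k\ \ (j\in I).$$
It has $n-1$ entries, where $n=(2k+3)t-k+1$. Abbreviate $\varepsilon_i=p_i-\alpha q_i$ and $\eta_j=w^j\theta$. Let $\ell_1,\dots,\ell_{n-1}$ be the coefficient vectors of the following linear forms in $\xi$:

- (F1) the forms (5) in $(q_j,w^j)$, for $j\in I$;
- (F2) $q_t-(q_{t+1}+\dots+q_{2t})$;
- (F3) $2\varepsilon_i$, for $i\in[t]$;
- (F4) $2(\eta_i-\varepsilon_{i+1})$, for $i\in[t-1]$;
- (F5) $\eta_j$, for $t<j\le2t$.

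These forms are linearly independent. Indeed, suppose that they all vanish. Then (F1) and (F2) give $q_j=0$ for all $j$ and $w^j_l=0$ for $l\ge2$. Next, (F3) gives $p_i=0$, and (F4) and (F5) give $w^j_1=0$. Therefore
$$P_t=\operatorname{conv}\big\{(0,-1),\ (0,\tfrac12),\ (-\ell_1,1),\dots,(-\ell_{n-1},1)\big\}\subseteq\mathbb R^{n-1}\times\mathbb R$$
is an $n$-dimensional simplex containing the origin. Its vertex coordinates belong to a finite subset of $\frac12\mathbb Z[\alpha]$ that does not depend on $t$.

**Theorem 5.2.** *For all sufficiently large $t$, the closure $P_t'$ is full-dimensional and has at least $(4/3)^{t^2}$ facets whose primitive integral normal vectors have an entry of size at least $2^{(4/3)^t}$.*

*Proof.* An integral vector $c=(\xi,h)$ satisfies $c_{P_t}<1$ if and only if
$$h\in\{0,1\}\qquad\text{and}\qquad\ell_s\xi>h-1\quad\text{for all }s\in[n-1]. \tag{6}$$

Set $q_1^*=1$. For $i<t$, let $q_{i+1}^*$ be the least positive integer $q$ with
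$$\lceil\alpha q\rceil-\alpha q<g(q_i^*).$$
It exists because $\alpha$ is irrational. By Theorem 4.3(iii), Lemma 5.4, and $k\ge3$,
$$\gamma_0(q_{i+1}^*)^{-4/3}\le(\Lambda q_i^*)^{-2}.$$
Since $\gamma_0\Lambda^2\ge3>2^{4/3}$, we get $q_{i+1}^*\ge2(q_i^*)^{3/2}$. Consequently,
$$\log q_t^*\ge2(3/2)^{t-1}-2. \tag{7}$$
Let $\mathcal A=\{a\in\mathbb Z_{\ge0}\mid2tM^a<q_t^*\}$. By (7), both $\log q_t^*$ and $|\mathcal A|$ are at least $(4/3)^t$ for large $t$.

Choose any $a_{t+1},\dots,a_{2t}\in\mathcal A$. Complete $q_1^*,\dots,q_t^*$ to an integral vector $\xi^*$ by setting
$$q_j^*=r_{a_j}\ \ (j>t),\qquad p_i^*=\lceil\alpha q_i^*\rceil\ \ (i\in[t]),\qquad(w^j)^*=w(q_j^*)\ \ (j\in I).$$
All the forms (F1)–(F5) are positive at $\xi^*$. For (F2), this follows from $r_a\le2M^a$ and the definition of $\mathcal A$. For the others, it holds by construction. Thus $c^*=(\xi^*,1)$ satisfies (6).

Define a linear map $\Psi$ by listing
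$$q_1,\varepsilon_1,\eta_1,\ \dots,\ q_{t-1},\varepsilon_{t-1},\eta_{t-1},\ q_t,\varepsilon_t, \tag{8}$$
followed by the pairs $(\eta_j+M^{-a_jk}q_j,\ q_j)$ for $j=t+1,\dots,2t$. Since the entries of $\theta$ are rationally independent, $\Psi$ is injective on integral vectors. A vector is *lexicographically positive* if it is nonzero and its first nonzero entry is positive.

**Claim 5.1.** *If an integral vector $(\xi,h)\notin\{0,c^*\}$ satisfies* (6)*, then $\Psi(\xi-h\xi^*)$ is lexicographically positive.*

*Proof of Claim 5.1.* By injectivity, $\Psi(\xi-h\xi^*)\ne0$.

Suppose first that $h=0$. The forms (F1) and (F2) take integral values greater than $-1$, so they are nonnegative. Hence all $q_j$ are nonnegative. The other forms give $\varepsilon_i>-1/2$ for $i\in[t]$ and $\eta_j>-1$ for $j\in I$. If $q_i=0$ for some $i\in[t]$, then $\varepsilon_i=p_i$ is an integer and thus nonnegative. If $q_j=0$ for some $j\in I$, then the corresponding forms (F1) all vanish, so $\eta_j=w_1^j$ is an integer and thus nonnegative. Therefore the first nonzero entry of (8), if there is one, is positive. If (8) vanishes, then (F2) forces $q_j=0$ for all $j>t$, and all remaining entries of $\Psi(\xi)$ are nonnegative.

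Now suppose that $h=1$. All pairs $(q_j,w^j)$ are admissible, and all $q_j$, $\varepsilon_i$, and $\eta_j$ are positive. We check that each entry of $\Psi(\xi)$ is at least the corresponding entry of $\Psi(\xi^*)$, provided all earlier entries agree.

- We have $q_1\ge1=q_1^*$. For $2\le i\le t$, (F3) and (F4) give $\lceil\alpha q_i\rceil-\alpha q_i\le\varepsilon_i<\eta_{i-1}=g(q_{i-1}^*)$, so $q_i\ge q_i^*$.
- If $q_i=q_i^*$, then $\varepsilon_i\ge\lceil\alpha q_i^*\rceil-\alpha q_i^*$ and, for $i<t$, $\eta_i\ge g(q_i^*)$.
- For $j>t$, we have $\eta_j+M^{-a_jk}q_j\ge g(q_j)+M^{-a_jk}q_j\ge g(q_j^*)+M^{-a_jk}q_j^*$. In the case of equality, $q_j\ge q_j^*$, because $q_j^*$ is the least minimizer.

This proves the claim. □

Positive combinations of lexicographically positive vectors are lexicographically positive, and the linear map $(\xi,h)\mapsto\Psi(\xi-h\xi^*)$ vanishes at $c^*$. Hence a positive combination of nonzero integral solutions of (6) lies on the line $\mathbb Rc^*$ only if it uses no solution other than $c^*$. It follows that $T(P_t)$ is pointed and that $c^*$ spans an extreme ray.

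By Lemma 5.3, $P_t'$ is full-dimensional and $c^*x\le0$ defines a facet. The vector $c^*$ is primitive because its last entry is $1$, and it has the entry $q_t^*$. By Lemma 5.4, the $|\mathcal A|^t$ choices of $a_{t+1},\dots,a_{2t}$ give distinct vectors $c^*$, and hence distinct facets. □

The construction can be moved into the unit cube at the cost of a constant factor in the dimension.

**Corollary 5.2.** *There are polytopes $\hat P_t\subseteq[0,1]^{\hat n}$ with $\hat n=O(t)$, defined over $F$ by $O(t)$ inequalities, for which the conclusion of Theorem 5.2 holds.*

*Proof.* Choose an integer $K$, independent of $t$, with $P_t\subseteq[-K,K]^n$. Let $\hat n=2Kn$, and let $\Pi$ be the matrix whose columns are $K$ copies of each unit vector of $\mathbb R^n$ and $K$ copies of its negative. Put
$$\hat P_t=\{x\in[0,1]^{\hat n}\mid\Pi x\in P_t\}.$$
Then $0\in\hat P_t$ and $\Pi\hat P_t=P_t$.

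If columns $i$ and $j$ of $\Pi$ are opposite, the 0/1 vector with support $\{i,j\}$ lies in $\hat P_t$. Hence $c_i+c_j\le0$ on $T(\hat P_t)$. An integral vector $c$ satisfies all these inequalities with equality exactly when $c=\Pi^{\mathsf T}\bar c$ for an integral $\bar c$, and then $c_{\hat P_t}=\bar c_{P_t}$. Thus $\Pi^{\mathsf T}T(P_t)$ is a face of $T(\hat P_t)$. This face is pointed, so $T(\hat P_t)$ is pointed, and the vectors $\Pi^{\mathsf T}c^*$ span distinct extreme rays. Each has entries $1$ and $q_t^*$. Lemma 5.3 completes the proof. □

### 5.4. Step 4.

It remains to evaluate the bounds of Theorem 5.1 over a number field.

**Theorem 5.3.** *Fix a real number field $F$ of degree $k$, and put $\kappa=\max\{1,k-1\}$. Let $P\subseteq\mathbb R^n$ be a nonempty polytope given by $m$ inequalities over $F$ with $\varphi$-bit coefficients. The following statements hold with constants depending only on $F$ and its fixed generator $\alpha$.*

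(i) *The closure $P'$ is defined by cuts whose coefficients have $O(n^7\kappa^{2n}\varphi)$ bits.*

(ii) *The closure $P'$ can be described by at most $n^{O(n)}\kappa^{2n^2}(m\varphi)^n$ inequalities.*

(iii) *If $k\le2$, a rational polytope $Q\supseteq P$ with $Q'=P'$ can be computed in time polynomial in $m$, $n$, and $\varphi$.*

(iv) *If $k\ge3$, then for infinitely many $n$ there is a simplex $P$ with $m=n+1$ and $\varphi=O(n\log n)$ such that $P'$ has $2^{\Omega(n^2)}$ facets that each require an integer coefficient with $2^{\Omega(n)}$ bits. Every integral system defining a polytope $Q$ with $Q'=P'$ has a coefficient with $2^{\Omega(n)}$ bits. The same conclusions hold for a family of polytopes in $[0,1]^n$ with $m=O(n)$ and $\varphi=O(n\log n)$.*

*In particular, closures of polytopes over $F$ have polynomial facet complexity if and only if $k\le2$.*

*Proof.* By Theorem 4.3(i), we may take $\mu(t)=Ct^\kappa$. There is a constant $C_1$ such that the height of a product of two elements of $\mathbb Z[\alpha]$ is at most $C_1$ times the product of their heights. A determinant of order $r$ with entries of height at most $2^\varphi$ therefore has height at most
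$$r!\,(C_12^\varphi)^r. \tag{9}$$
The vertex coordinates of $P$ are quotients of such determinants. By (9) and Theorem 4.3(i), we may take $H=2^{C_2n^2\varphi}$ for an integer constant $C_2$. Then $\log D=O(n^6\varphi)$ and
$$\log\sigma(t)=\kappa\log t+O(n^6\varphi).$$
Iterating $2n+3$ times gives
$$\log N=O(n^6\varphi)\sum_{j=0}^{2n+2}\kappa^j=O(n^7\kappa^{2n}\varphi).$$
Theorem 5.1 now yields (i) and (ii).

The integer $N$ is given explicitly by (3). The coefficients in (4) can be obtained from an approximation of the fixed number $\alpha$ to $O(\varphi+\log N)$ bits. Hence $Q$ is computable in time polynomial in $m$, $n$, $\varphi$, and $\log N$. For $k\le2$, we have $\kappa=1$, which proves (iii).

For (iv), take the polytopes $P_t$ and $\hat P_t$, whose dimensions are $\Theta(t)$. The facet coefficients of $P_t$ are, up to sign, minors of the matrix with rows $(2v,2)$, where $v$ ranges over the vertices. These rows have entries of bounded height, so (9) gives $\varphi=O(n\log n)$. The inequalities of $\hat P_t$ have the same coefficients up to sign, apart from the bounds of the cube. Theorem 5.2 and Corollary 5.2 give the assertions about facets.

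Finally, suppose that $Q'=P'$ for one of these polytopes $P$, where the polytope $Q$ is defined by an integral system with $\psi$-bit coefficients. Part (i) for the field $\mathbb Q$ shows that $P'$ has a description with $O(n^7\psi)$-bit coefficients. Hence $\psi=2^{\Omega(n)}$. □

When $n$ is fixed, $\log N=O(\varphi)$ for every $k$. Computing $Q$ and applying the algorithm of Bockmayr and Eisenbrand [3] gives one more consequence.

**Corollary 5.3.** *For a fixed real number field and a fixed dimension, the GC closure of a nonempty polytope over that field can be computed in polynomial time.*
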